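\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\LL}{\mathcal{L}^\alpha}
\newcommand{\FF}{\mathcal{F}_\alpha}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Optimal control in Stanislavsky's internal time]{Convex optimal control in Stanislavsky's internal time. Logarithmic gap with the fractional problem and a chattering phenomenon}
\author{Claude}
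\date{Autonomous unpublished manuscript}

\begin{abstract}
When a classical affine control system is averaged over Stanislavsky's random internal time, it becomes a fractional system of order $0<\alpha<1$. Bourdin used this fact to link a ``slow'' optimal control problem to a fractional one. We compare the two problems for smooth autonomous convex Lagrangians, strongly convex in the control and with bounded Hessian. They have the same infimum. Under a nondegeneracy condition at the final time, the slow infimum is not attained, and the best control bounded by $R$ misses it by $(C+o(1))(\log R)^{-2-4\alpha}$. We compute the constant $C$ and the shape of the boundary layer which causes the loss.

Under the same conditions, the best bounded control is bang-bang. If moreover $\alpha\geq 1/2$ and $R$ is large, we prove that it has no limit at the origin, so that a scalar optimal control switches infinitely many times.
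\end{abstract}

\maketitle

\section*{Introduction}

Fractional dynamics often come from classical dynamics read on a random clock. In Stanislavsky's formalism \cite{stan,cres}, the clock $T_t$ is the inverse of an $\alpha$-stable subordinator, and a function $g$ is replaced by its mean $\FF g(t)=\mathbb{E}\,g(T_t)$. This operation turns the usual derivative into the Caputo derivative. For evolution equations, it is known as the subordination principle \cite{bazh}.

Bourdin brought this formalism to optimal control in \cite[Section 3]{bour}. He introduced a \emph{slow cost functional}, in which the Lagrangian is evaluated at the mean state and the mean control of a classical system. He observed that it is the restriction of the fractional cost functional to the image of $\FF$, and he proposed to approach a slow optimal control by projecting the fractional one on this image. No estimate is given there, and we know of no later study of this functional. Works on the control of time-changed processes, such as \cite{cami,lamp,nane}, optimize the mean of a random cost, which is a different problem. We therefore ask: \emph{how close to the fractional optimum can a bounded control acting in the internal time come, and what does the best one look like?}

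\medskip

We consider affine dynamics and a smooth autonomous convex Lagrangian, strongly convex in the control and with bounded Hessian. Let $V$ be the fractional optimal value on $[0,\tau]$, and let $V_R$ be the slow optimal value over controls bounded by $R$. Our first result (Theorem \ref{thmgap}) is that, as $R\to\infty$,
\begin{equation*}
V_R-V=\left(\frac{\zeta\cdot S^{-1}\zeta}{2(1+2\alpha)\Gamma(-\alpha)^2}+o(1)\right)\left(\frac{\pi^2(1-\alpha)\,\tau}{2\alpha\,(\log R)^2}\right)^{1+2\alpha}.
\end{equation*}
The vector $\zeta$ and the positive definite matrix $S$ are read on the fractional optimum at time $\tau$, see \eqref{eqzeta}. Assume that $\zeta\neq0$. Then the unconstrained slow problem has no solution, and the projection proposed in \cite{bour} does not exist. Once a bound $R$ is imposed, however, the projection exists and achieves the optimal constant.

Our second result describes the optimal bounded control, still for $\zeta\neq0$:
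\begin{itemize}
\item for all $\alpha$ and $R$, it is bang-bang, although the Lagrangian is strongly convex in the control (Lemma \ref{lembang});
\item for $\alpha\geq1/2$ and all large $R$, it has no limit at the origin, and so it switches infinitely often if it is scalar (Theorem \ref{thmchat}).
\end{itemize}
We do not know whether the last statement extends to $\alpha<1/2$.

The closest results that we know come from other fields. Sharp rates for norm-constrained approximation in the Hardy space, from data on a boundary arc, are obtained in \cite{bara} by a spectral method. The idea of expressing an approximation constant through functions of exponential type goes back to Bernstein \cite{bern}. Here the bound bears on a preimage under $\FF$, the cost need not be quadratic, and the target is only known through a fractional Pontryagin's system. Infinite switching is the Fuller phenomenon \cite{zeli}. For the heat equation, whose kernel is the density of $T_t$ when $\alpha=1/2$, switching points of boundary controls are studied in \cite{trol}, and Christof \cite{chri} constructed a terminal target which produces infinitely many of them. Our problem is different, and we obtain chattering for all nondegenerate data of the class.

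\medskip

Section \ref{sec1} collects the facts that we need about $\FF$. Section \ref{sec2} sets the problem and computes the gap. Examples are given in Section \ref{sec3}, and Section \ref{sec4} deals with chattering. The proofs of three technical lemmas are postponed to Appendix \ref{app}.

\section{Definitions and basic results about the internal time}\label{sec1}

Throughout, $0<\alpha<1$, $\kappa:=(1-\alpha)/\alpha$ and $\tau>0$. The Euclidean norm is denoted by $|\cdot|$, the $L^2$ norm by $\Vert\cdot\Vert$ and the $L^2$ scalar product by $\langle\cdot,\cdot\rangle$. Constants $C$ may change from line to line.

\subsection{Fractional integrals and Stanislavsky's operator}

The Riemann--Liouville integrals on $[0,\tau]$ are
\begin{equation*}
I^\alpha_-g(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-y)^{\alpha-1}g(y)\,dy,\qquad
I^\alpha_+g(t)=\frac1{\Gamma(\alpha)}\int_t^\tau(y-t)^{\alpha-1}g(y)\,dy.
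\end{equation*}
They are adjoint to each other in $L^2$. They are compact, with spectral radius zero, on $L^2$, $L^\infty$ and $\CC^0$. They map $L^r$ to $L^{r'}$ if $0\leq 1/r-1/r'<\alpha$, and $L^\infty$ to the H\"older space $\CC^{0,\alpha}$, see \cite{samk}. A Caputo problem ${}_{\rm c}D^\alpha_-q=g$, $q(0)=A$, always means $q=A+I^\alpha_-g$.

The internal time $T_t$ has the law of $t^\alpha T_1$. The variable $T_1$ has finite exponential moments, and its density $M$ on $[0,\infty[$ is the restriction of an entire function (the $M$-Wright function). It satisfies
\begin{equation}\label{eqmellin}
\int_0^\infty y^sM(y)\,dy=\mu(s):=\frac{\Gamma(1+s)}{\Gamma(1+\alpha s)},\qquad \Re s>-1,
\end{equation}
see \cite[Appendix F]{main}. For $g$ measurable on $[0,\infty[$ with at most exponential growth, we set
\begin{equation*}
\MM g(\eta):=\int_0^\infty g(\eta y)M(y)\,dy,\qquad \FF g(t):=\mathbb{E}\,g(T_t)=\MM g(t^\alpha).
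\end{equation*}
Since $T_t$ is unbounded, $g$ has to be given on the whole half-line, even if $t\leq\tau$.

Let $\theta:=(1-\alpha)\pi/2$. The function $\xi\mapsto\mu(i\xi)$ has no real zero. By Stirling's formula for $\Gamma$ and its logarithmic derivatives,
\begin{equation}\label{eqstirling}
\frac{d^j}{d\xi^j}\big(\mu(i\xi)^{\pm1}\big)=O\big((1+|\xi|)e^{\mp\theta|\xi|}\big),\qquad j=0,1,2.
\end{equation}
Put $k(x):=e^xM(e^x)$, so that $\int_\R k(x)e^{i\xi x}dx=\mu(i\xi)$. Fourier inversion and two integrations by parts give
\begin{equation}\label{eqk}
|k(x)|\leq C_b(1+|x|^2)^{-1}\qquad\text{for }|\Im x|\leq b<\theta.
\end{equation}
In particular, $M$ is bounded on a sector around $]0,\infty[$. Inverting \eqref{eqmellin} on lines with large $\Re s$ also shows that $M$ and $M'$ decrease faster than any power at $+\infty$.

\subsection{Some properties of the operator $\FF$}

The first property is the integral form of Stanislavsky's lemma \cite{stan,cres}.

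\begin{property}\label{propsub}
If $g$ has at most exponential growth, then $\FF\big(\int_0^\cdot g\big)=I^\alpha_-\FF g$.
\end{property}

\begin{proof}
For fixed $t>0$, each side is the integral of $g$ against a finite positive measure on $]0,\infty[$. For $g(y)=y^s$ with $s\in i\R$, both sides equal $\Gamma(1+s)t^{\alpha+\alpha s}/\Gamma(1+\alpha+\alpha s)$. Hence the two measures coincide.
\end{proof}

The analyticity of subordinated functions is well known \cite{bazh}. We need it together with a converse.

\begin{property}\label{propsector}
\begin{enumerate}
\item Let $v\in L^\infty([0,\infty[,\R^m)$. Then $z\mapsto\FF v(z^{-\kappa})$ extends holomorphically to $\Re z>0$, and is bounded by $C_b\Vert v\Vert_\infty$ for $|\arg z|\leq b<\pi/2$. If $\FF v=0$ on $]0,\tau[$, then $v=0$.
\item Let $\pi/2<b<\pi$. Let $g$ be holomorphic on $\C\setminus{]-\infty,0]}$, with values in $\R^m$ on $]0,\infty[$, and bounded by $K$ for $|\arg z|\leq b$. Then there is $v$ with $\Vert v\Vert_\infty\leq C_bK$ such that $g(z)=\FF v(z^{-\kappa})$ for all $z>0$.
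\end{enumerate}
\end{property}

\begin{proof}
With $z=e^{-x/(1-\alpha)}$, the sector $|\arg z|\leq b$ becomes the strip $|\Im x|\leq b':=(1-\alpha)b$, and
$\FF v(z^{-\kappa})=\int_\R v(e^{x'})k(x'-x)\,dx'$.
The extension and its bound follow from \eqref{eqk}. If this analytic function vanishes on an interval, it vanishes on $\R$. Then $v=0$, because the translates of an integrable function whose Fourier transform has no zero span a dense subspace of $L^1(\R)$ (Wiener's theorem).

For the second point, let $G(x):=g(e^{-x/(1-\alpha)})$ and $G_0(x):=\Re G(x+ib')$. The Poisson formula of the strip reads
\begin{equation*}
G(x)=\int_\R G_0(x+x')P(x')\,dx',\qquad P(x):=\frac1{2b'\cosh(\pi x/2b')},\qquad\int_\R P(x)e^{i\xi x}dx=\frac1{\cosh b'\xi}.
\end{equation*}
Since $b'>\theta$, \eqref{eqstirling} provides a real $\ell\in L^1(\R)$ such that $\int\ell(x)e^{i\xi x}dx=1/(\mu(i\xi)\cosh b'\xi)$. Thus $P=k*\ell$, and we take $v(e^x):=\int G_0(x+x')\ell(x')\,dx'$.
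\end{proof}

Finally, $\FF$ maps weak-$*$ convergent sequences of $L^\infty$ to bounded sequences which converge pointwise on $]0,\infty[$. Hence
\begin{equation*}
K_R:=\{\FF v:\ \Vert v\Vert_\infty\leq R\}
\end{equation*}
is a compact convex subset of $L^2([0,\tau],\R^m)$.

\section{A class of slow optimal control problems}\label{sec2}

\subsection{Setting of the problem}\label{sec21}

The following assumptions hold in all the statements below:
\begin{itemize}
\item $A\in\R^d$, and the constraint function is $f(x,v)=Fx+Bv+f_0$ on $\R^d\times\R^m$, with constant coefficients;
\item the Lagrangian $L\in\CC^\infty(\R^d\times\R^m,\R)$ has bounded second derivatives, and $L(x,v)-\frac\nu2|v|^2$ is convex in $(x,v)$ for some $\nu>0$.
\end{itemize}
Partial derivatives of $L$ are denoted by subscripts.

For $u\in L^2([0,\tau],\R^m)$, let $q^{u,\alpha}$ solve ${}_{\rm c}D^\alpha_-q=f(q,u)$, $q(0)=A$. The \emph{fractional cost functional} is
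\begin{equation*}
\LL(u):=\int_0^\tau L(q^{u,\alpha},u)\,dt.
\end{equation*}
We have $q^{u,\alpha}=q^{0,\alpha}+\GG u$, where $\GG:=(1-I^\alpha_-F)^{-1}I^\alpha_-B$ is a causal convolution with an integrable kernel and is compact on $L^2$. Hence $\LL$ is differentiable on $L^2$, with Lipschitz gradient
\begin{equation}\label{eqgrad}
\nabla\LL(u)=L_v(q,u)+\GG^*L_x(q,u)=L_v(q,u)+B^Tp.
\end{equation}
Here $q=q^{u,\alpha}$, and the adjoint variable $p$ solves $p=I^\alpha_+(L_x(q,u)+F^Tp)$. Moreover,
\begin{equation}\label{eqconv}
\LL(u')\geq\LL(u)+\langle\nabla\LL(u),u'-u\rangle+\tfrac\nu2\Vert u'-u\Vert^2 .
\end{equation}
Thus $\LL$ has a unique minimizer $u^*$. Together with its state $q^*$ and its adjoint variable $p^*$, it solves the fractional Pontryagin's system of \cite{bour}, and these three functions are continuous (see Appendix \ref{appreg}). We set
\begin{equation}\label{eqzeta}
V:=\LL(u^*),\qquad\zeta:=B^TL_x\big(q^*(\tau),u^*(\tau)\big),\qquad S:=L_{vv}\big(q^*(\tau),u^*(\tau)\big).
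\end{equation}

For $v\in L^\infty([0,\infty[,\R^m)$, let $q^{v,1}$ solve the classical problem $\dot q=f(q,v)$, $q(0)=A$. Property \ref{propsub} gives $\FF q^{v,1}=q^{\FF v,\alpha}$. As noted in \cite{bour}, the \emph{slow cost functional} therefore satisfies
\begin{equation*}
\int_0^\tau L(\FF q^{v,1},\FF v)\,dt=\LL(\FF v).
\end{equation*}
Since $K_R$ is compact and convex and $\FF$ is injective, it has a unique minimizer $v_R$ under the constraint $\Vert v\Vert_\infty\leq R$. We write
\begin{equation*}
u_R:=\FF v_R,\qquad V_R:=\LL(u_R).
\end{equation*}
By weak-$*$ density, $V_R$ is also the infimum over continuous controls bounded by $R$.

Rescaling $t$ by $\tau$ and the internal time by $\tau^\alpha$ gives a problem on $[0,1]$, with the same $R$, $L$ and $S$. In this problem, $f$ and $\zeta$ are multiplied by $\tau^\alpha$ and the costs are divided by $\tau$. \emph{We therefore take $\tau=1$ in Section \ref{sec22} and in all the following proofs.}

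\subsection{A Fourier description of the sets $K_R$}\label{sec22}

We regard functions on $]0,1]$ as radial functions on the plane, the final time being sent to the origin. The change of variable is suggested by the Mehler--Fock transform. For $\varrho\in\R$ and $X\in\R^2$, let
\begin{equation*}
W(\varrho):=\Big(\frac{\sinh\varrho}{\varrho}\Big)^{1/2}(\cosh\varrho)^{-\frac{\kappa+1}2},\qquad
Ug(X):=\sqrt{\frac\kappa{2\pi}}\;W(|X|)\,g\big((\cosh|X|)^{-\kappa}\big).
\end{equation*}
If $t=(\cosh\varrho)^{-\kappa}$ with $\varrho>0$, then $|dt|=\kappa W(\varrho)^2\varrho\,d\varrho$. Hence $U$ is unitary from $L^2([0,1],\R^m)$ onto the radial functions of $L^2(\R^2,\R^m)$. We use the unitary Fourier transform $\widehat\psi(\xi)=\frac1{2\pi}\int e^{-i\xi\cdot X}\psi(X)\,dX$, and we define an orthogonal projection $\Pi_\lambda$ by
\begin{equation*}
\widehat{U\Pi_\lambda g}=\one_{|\xi|\leq\lambda}\,\widehat{Ug}.
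\end{equation*}
The next lemma says that controls bounded by $R$ reach the frequencies up to about $\frac2\pi\log R$, and no further.

\begin{lemma}\label{lemband}
\begin{enumerate}
\item Let $0<b<\pi/2$. Then $|\widehat{U\FF v}(\xi)|\leq C_b\Vert v\Vert_\infty e^{-b|\xi|}$ for every $v\in L^\infty$.
\item Let $b>\pi/2$. For every $g\in L^\infty([0,1],\R^m)$ and $\lambda\geq1$, there is $v$ with $\Vert v\Vert_\infty\leq C_be^{b\lambda}\Vert g\Vert_\infty$ such that
\begin{equation*}
\widehat{U\FF v}=\chi_\lambda\,\widehat{Ug},\qquad\text{where}\quad|\chi_\lambda(\xi)-\one_{|\xi|\leq\lambda}|\leq e^{-(|\xi|-\lambda)^2/4}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{appband}.
\end{proof}

In general, $u^*$ is singular at both ends of the interval. Only the final singularity contributes to the leading term of its high frequencies.

\begin{lemma}\label{lemtail}
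For $|\xi|\geq1$, we have $\widehat{Uu^*}(\xi)=a|\xi|^{-2-2\alpha}+\omega(\xi)$, where
\begin{equation*}
a:=\frac{(2\kappa)^{\alpha+1/2}}{\sqrt\pi\,|\Gamma(-\alpha)|}\,S^{-1}\zeta\qquad\text{and}\qquad\int_{|\xi|\geq1}|\xi|^{2+4\alpha}|\omega(\xi)|^2d\xi<\infty .
\end{equation*}
\end{lemma}

\begin{proof}
See Appendices \ref{appreg} and \ref{apptail}.
\end{proof}

\subsection{The gap between the two problems}

\begin{theorem}\label{thmgap}
Under the assumptions of Section \ref{sec21}, let
\begin{equation*}
\delta_R:=\frac{\pi^2(1-\alpha)\,\tau}{2\alpha\,(\log R)^2}.
\end{equation*}
The following statements hold as $R\to\infty$.
\begin{enumerate}
\item The optimal values satisfy
\begin{equation*}
V_R=V+\frac{\zeta\cdot S^{-1}\zeta}{2(1+2\alpha)\Gamma(-\alpha)^2}\;\delta_R^{1+2\alpha}+o(\delta_R^{1+2\alpha}).
\end{equation*}
\item The $L^2$ projection $\tilde u_R$ of $u^*$ on $K_R$ satisfies $\LL(\tilde u_R)=V_R+o(\delta_R^{1+2\alpha})$.
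\item Locally uniformly in $s\geq0$, with $J_0$ the Bessel function,
\begin{equation*}
\delta_R^{-\alpha}\,(u_R-u^*)(\tau-s\delta_R)\longrightarrow\frac{2S^{-1}\zeta}{\Gamma(-\alpha)}\int_1^\infty J_0(2r\sqrt s)\,\frac{dr}{r^{1+2\alpha}}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\lambda_R:=\frac2\pi\log R$, so that $\delta_R=2\kappa/\lambda_R^2$. For $\lambda\geq1$, put $\eps_\lambda:=\lambda^{-1-2\alpha}$ and $r_\lambda:=u^*-\Pi_\lambda u^*$. Let
\begin{equation*}
E_\lambda(X):=\lambda^{-2\alpha}\int_1^\infty J_0(r\lambda|X|)\,\frac{dr}{r^{1+2\alpha}},\qquad\text{so that}\qquad\widehat{E_\lambda}=|\xi|^{-2-2\alpha}\one_{|\xi|>\lambda}.
\end{equation*}
By Lemma \ref{lemtail}, as $\lambda\to\infty$,
\begin{equation}\label{eqr}
\Vert Ur_\lambda-aE_\lambda\Vert=o(\eps_\lambda),\qquad\Vert E_\lambda\Vert^2=\frac{\pi\eps_\lambda^2}{1+2\alpha}.
\end{equation}

\emph{Step 1: the cost of a truncation.} We claim that, uniformly in $\vartheta\in[0,1]$,
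\begin{equation}\label{eqgradr}
\Vert\nabla\LL(u^*-\vartheta r_\lambda)+\vartheta Sr_\lambda\Vert=o(\eps_\lambda).
\end{equation}
Let $\tilde r_\lambda:=U^{-1}(aE_\lambda\one_{|X|\leq\lambda^{-1/2}})$. Since $E_\lambda(X)=\lambda^{-2\alpha}E_1(\lambda X)$ and $E_1\in L^2\cap L^\infty$, we have $\Vert r_\lambda-\tilde r_\lambda\Vert=o(\eps_\lambda)$. The gradient being Lipschitz, it suffices to prove \eqref{eqgradr} for $\tilde r_\lambda$.

The functions $\tilde r_\lambda$ and $\GG\tilde r_\lambda$ tend uniformly to $0$ and are supported in an interval $\Delta_\lambda=[1-C/\lambda,1]$. By compactness, the operators $\GG\one_{\Delta_\lambda}$ and $\GG^*\one_{\Delta_\lambda}$ tend to $0$ in norm on $L^2$. In particular, $\Vert\GG\tilde r_\lambda\Vert=o(\eps_\lambda)$. Now replace $u^*$ by $u^*-\vartheta\tilde r_\lambda$ in \eqref{eqgrad}. By continuity of $q^*$, $u^*$ and the Hessian of $L$, the term $L_v$ changes by $-\vartheta S\tilde r_\lambda+o(\eps_\lambda)$ in $L^2$. The change of $L_x$ is supported in $\Delta_\lambda$ and has norm $O(\eps_\lambda)$, so its image under $\GG^*$ is $o(\eps_\lambda)$. Since $\nabla\LL(u^*)=0$, the claim follows. Integrating in $\vartheta$, we obtain
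\begin{equation}\label{eqtrunc}
\LL(\Pi_\lambda u^*)=V+(\gamma+o(1))\eps_\lambda^2,\qquad\gamma:=\frac{\pi\,a\cdot Sa}{2(1+2\alpha)}.
\end{equation}
Note that $\gamma\eps_{\lambda_R}^2$ is the main term announced in (1).

\emph{Step 2: upper bound.} Let $\lambda=c\lambda_R$ with $0<c<1$, and choose $\pi/2<b<\pi/(2c)$. For large $R$, Lemma \ref{lemband}(2) with $g=u^*$ gives a control $v$ bounded by $R$. On the annulus $||\xi|-\lambda|\leq\sqrt\lambda$, the $L^2$ norm of $\widehat{Uu^*}$ is $o(\eps_\lambda)$ by Lemma \ref{lemtail}. Outside it, $|\chi_\lambda-\one_{|\xi|\leq\lambda}|\leq e^{-\lambda/4}$. Thus $\Vert\FF v-\Pi_\lambda u^*\Vert=o(\eps_\lambda)$. The gradient of $\LL$ is $O(\eps_\lambda)$ on the segment between these two points, so $\LL(\FF v)=\LL(\Pi_\lambda u^*)+o(\eps_\lambda^2)$. Letting $c\to1$ after $R\to\infty$, we get
\begin{equation}\label{equpper}
V_R\leq V+(\gamma+o(1))\eps_{\lambda_R}^2 .
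\end{equation}

\emph{Step 3: lower bound.} Let $\lambda=c\lambda_R$ with $c>1$, and choose $\pi/(2c)<b<\pi/2$. By Lemma \ref{lemband}(1), $\Vert(1-\Pi_\lambda)u_R\Vert$ decreases at least like a negative power of $R$. As $\Pi_\lambda Sr_\lambda=0$, it follows that $\langle Sr_\lambda,u_R-\Pi_\lambda u^*\rangle=o(\eps_\lambda^2)$. We apply \eqref{eqconv} with $u=\Pi_\lambda u^*$ and $u'=u_R$. With \eqref{eqgradr}, \eqref{eqtrunc} and Young's inequality, this gives
\begin{equation}\label{eqlower}
V_R\geq V+(\gamma c^{-2-4\alpha}+o(1))\eps_{\lambda_R}^2+\tfrac\nu4\Vert u_R-\Pi_{c\lambda_R}u^*\Vert^2 .
\end{equation}
Letting $c\to1$ proves (1). Moreover, by \eqref{equpper}, \eqref{eqlower} and \eqref{eqr}, both $\Vert u_R-\Pi_{c\lambda_R}u^*\Vert^2$ and $\Vert\Pi_{c\lambda_R}u^*-\Pi_{\lambda_R}u^*\Vert^2$ are at most $C(1-c^{-2-4\alpha}+o(1))\eps_{\lambda_R}^2$, with $C$ independent of $c$. Hence
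\begin{equation}\label{eqclose}
\Vert u_R-\Pi_{\lambda_R}u^*\Vert=o(\eps_{\lambda_R}).
\end{equation}

\emph{Step 4: the projection and the boundary layer.} The functional $\frac12\Vert u-u^*\Vert^2$ satisfies \eqref{eqconv} with $\nu=1$, and \eqref{eqgradr} with the identity in place of $S$. Steps 2 and 3 apply to it and give \eqref{eqclose} for $\tilde u_R$. Then (2) follows from \eqref{eqtrunc}, as in Step 2.

For (3), take $\lambda=\lambda_R$ and $\psi:=U(u_R-u^*)+aE_\lambda$. By \eqref{eqr} and \eqref{eqclose}, $\Vert\psi\Vert=o(\eps_\lambda)$. Hence the $L^1$ norm of $\widehat\psi$ on $|\xi|\leq2\lambda$ is $o(\lambda^{-2\alpha})$. On $|\xi|>2\lambda$, we have $\widehat\psi=\widehat{Uu_R}-\omega$, and the same estimate follows from Lemma \ref{lemband}(1), Lemma \ref{lemtail} and the Cauchy--Schwarz inequality. Thus $\Vert\psi\Vert_\infty=o(\lambda^{-2\alpha})$. If $(\cosh\varrho)^{-\kappa}=1-s\delta_R$ with $\varrho\geq0$, then $\lambda\varrho\to2\sqrt s$ and $W(\varrho)\to1$, locally uniformly in $s$. We conclude with the identity
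$-\sqrt{2\pi/\kappa}\;a\lambda^{-2\alpha}=2\delta_R^\alpha S^{-1}\zeta/\Gamma(-\alpha)$.
\end{proof}

\begin{corollary}\label{corinf}
The infimum of the slow cost functional over $L^\infty$ is $V$, and $u_R\to u^*$ in $L^2$. If $\zeta\neq0$, this infimum is not attained, and the image $\FF(L^\infty)$ contains no point nearest to $u^*$ in $L^2$.
\end{corollary}

\begin{proof}
The first sentence follows from Theorem \ref{thmgap} and \eqref{eqconv}. If $\zeta\neq0$, then $V_R>V$ for large $R$, hence for every $R$ by monotonicity. So $u^*$ lies in the closure of the image but not in the image.
\end{proof}

\subsection{Remark 1: comparison with $\alpha=1$}
For $\alpha=1$, the operator $\FF$ is the identity, and $V_R=V$ as soon as $R\geq\Vert u^*\Vert_\infty$. For $\alpha<1$ and $\zeta\neq0$, coming within $\eps$ of $V$ requires an amplitude $\exp\big((c+o(1))\eps^{-1/(2+4\alpha)}\big)$, where $c>0$ is given by Theorem \ref{thmgap}.

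\subsection{Remark 2: on the affine assumption}
In \cite[Section 3.2]{bour}, the hypothesis on $f$ is that $\FF(f(q,u))=f(\FF q,\FF u)$ for all regular pairs $(q,u)$. This forces $f$ to be affine. Indeed, let smooth pairs converge boundedly to the step function equal to $z_1$ before the median of $T_\tau$ and to $z_2$ after it. In the limit, $\frac12(f(z_1)+f(z_2))=f(\frac12(z_1+z_2))$, and a continuous solution of this equation is affine. Our assumption on $f$ thus covers all the dynamics considered there.

\section{Examples}\label{sec3}

In this section, $d=m=1$.

\subsection{The linear-quadratic example}\label{sec31}
Let $L=(x^2+v^2)/2$, $f=x+v$ and $A\neq0$, as in \cite[Section 4.2]{bour}. Then $S=1$ and $\zeta=q^*(\tau)$. After rescaling to $[0,1]$, the Pontryagin's system is
\begin{equation*}
q=A+\tau^\alpha I^\alpha_-(q-p),\qquad p=\tau^\alpha I^\alpha_+(q+p).
\end{equation*}
By uniqueness of the optimum and the Fredholm alternative, this linear system is invertible on $\CC^0$ for every $\tau^\alpha\geq0$. Hence $\zeta$ is an analytic function of $\tau^\alpha\in[0,\infty[$, equal to $A$ at $0$. So $\zeta\neq0$ except for a locally finite set of horizons. For the other horizons and $\alpha=1/2$, we find
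\begin{equation*}
V_R-V\sim\frac{\pi^3\tau^2\,q^*(\tau)^2}{64\,(\log R)^4}.
\end{equation*}

\subsection{A fully explicit example}\label{sec32}
Let $L=v^2/2+x$ and $f=v$. This is an autonomous variant of \cite[Section 4.3]{bour}. Here $u^*(t)=-(\tau-t)^\alpha/\Gamma(1+\alpha)$, and $\zeta=S=1$ for every $\tau$. Thus
\begin{equation*}
V_R-V\sim\frac{\delta_R^{1+2\alpha}}{2(1+2\alpha)\Gamma(-\alpha)^2},\qquad u_R(\tau)\sim-\frac{\delta_R^\alpha}{\Gamma(1-\alpha)}.
\end{equation*}

\section{A chattering theorem}\label{sec4}

The mean control $u_R$ converges to $u^*$. We now show that $v_R$ itself behaves very differently. Let $e_R:=\nabla\LL(u_R)$, which is a bounded function, and define the \emph{switching function}
\begin{equation}\label{eqsigma}
\sigma_R(y):=\int_0^\tau t^{-\alpha}M(yt^{-\alpha})\,e_R(t)\,dt,\qquad y\geq0 .
\end{equation}
Since $M$ is bounded on a sector, $\sigma_R$ is bounded and continuous on $[0,\infty[$, and analytic on $]0,\infty[$. We begin with the usual bang-bang argument.

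\begin{lemma}\label{lembang}
Assume that $\zeta\neq0$. For every $R>0$, the zeros of $\sigma_R$ in $]0,\infty[$ are isolated, and
\begin{equation}\label{eqbang}
v_R=-R\,\sigma_R/|\sigma_R|\qquad\text{almost everywhere}.
\end{equation}
Moreover, $v_R/R\to0$ in the weak-$*$ topology of $L^\infty$ as $R\to\infty$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\sigma_R$ is integrable and $\langle e_R,\FF v\rangle=\int_0^\infty\sigma_R\cdot v\,dy$ for $v\in L^\infty$. If $\sigma_R$ were identically zero, $e_R$ would be orthogonal to the closure of the image of $\FF$, hence to $u^*-u_R$. Then \eqref{eqconv} would give $V\geq V_R$, contrary to Corollary \ref{corinf}. So the zeros are isolated. By first order optimality, $v_R$ minimizes $\int\sigma_R\cdot v$ over $\Vert v\Vert_\infty\leq R$, which gives \eqref{eqbang}. Finally, $\FF(v_R/R)\to0$ in $L^2$, so every weak-$*$ limit point of $v_R/R$ is zero by Property \ref{propsector}(1).
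\end{proof}

From now on, $v_R$ denotes the representative \eqref{eqbang}, defined outside the zeros of $\sigma_R$. To study it near the origin, we apply to $\sigma_R$ the operator
\begin{equation*}
\DD g(y):=-y^{1-\kappa}\,\frac d{dy}\,\frac{g(y)-g(0)}y .
\end{equation*}
Assume that $\alpha\geq1/2$, that is $\kappa\leq1$. Then $N:=\DD M$ satisfies $|N(y)|\leq C(1+y)^{-1-\kappa}$. For $w\in L^\infty$, we set
\begin{equation*}
\NN w(\eta):=\int_0^\infty w(\eta y)N(y)\,dy .
\end{equation*}
The key fact is that $-\NN$ is the composition of $\MM$ with the generator of a jump process whose logarithm has a positive mean drift.

\begin{lemma}\label{lemlevy}
Let $1/2\leq\alpha<1$. There is a function $n\geq0$ on $]0,\infty[$ such that
\begin{equation*}
\int_0^\infty|\log r|\,n(r)\,dr<\infty,\qquad c_0:=\int_0^\infty\log r\;n(r)\,dr>0,
\end{equation*}
and such that, for all $w\in L^\infty$ and $\eta>0$,
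\begin{equation}\label{eqlevy}
\NN w(\eta)=\int_0^\infty\big(\MM w(\eta)-\MM w(\eta r)\big)\,n(r)\,dr .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{applevy}.
\end{proof}

We shall pair \eqref{eqlevy} with the gradient of a convex function. This is the idea behind the Zames--Falb multipliers \cite{zame} and the C\'ordoba--C\'ordoba inequality \cite{cord}.

\begin{theorem}\label{thmchat}
Under the assumptions of Section \ref{sec21}, let $1/2\leq\alpha<1$ and $\zeta\neq0$. Then there is $R_0$ such that, for every $R\geq R_0$, the optimal control $v_R(y)$ has no limit as $y\to0^+$. In particular, if $m=1$ and $R\geq R_0$, then $v_R$ switches between $R$ and $-R$ infinitely many times in every neighbourhood of the origin.
\end{theorem}

\begin{proof}
Let $R\geq1$ be such that $v_R$ has a limit $v^0$ at $0^+$. Then $|v^0|=R$. We write $\sigma$ and $e$ for $\sigma_R$ and $e_R$, and $q$, $p$ for the state and the adjoint variable of $u_R$. For $\eps>0$, we put
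\begin{equation*}
w:=v_R-v^0,\qquad w_\eps:=w\one_{]\eps,\infty[},\qquad h:=\MM v_R,\qquad h_\eps:=v^0+\MM w_\eps .
\end{equation*}
The constants $C$ below depend neither on $R$ nor on $\eps$. The bound on $N$ gives
\begin{equation}\label{eqNw}
|\NN w_\eps(\eta)|\leq CR\min\big(1,(\eta/\eps)^\kappa\big).
\end{equation}

\emph{Step 1: a consequence of the bang-bang law.} The function $\varphi:=\sigma\cdot w=-R|\sigma|-\sigma\cdot v^0$ is bounded, nonpositive and locally Lipschitz on $]0,\infty[$. By \eqref{eqbang}, $\varphi'=\sigma'\cdot w$ almost everywhere. Letting $y\to0$ in $\sigma\cdot v_R=-R|\sigma|$ gives $\sigma(0)\cdot v^0=-R|\sigma(0)|$, so that $\sigma(0)\cdot w\geq0$. Since $\kappa\leq1$,
\begin{equation*}
\DD\sigma\cdot w=-(y^{-\kappa}\varphi)'+(1-\kappa)y^{-\kappa-1}\varphi-y^{-\kappa-1}\sigma(0)\cdot w\leq-(y^{-\kappa}\varphi)'.
\end{equation*}
Hence $\int_\eps^\infty\DD\sigma\cdot w\,dy\leq\eps^{-\kappa}\varphi(\eps)\leq0$. On the other hand, setting $\eta=t^\alpha$ in \eqref{eqsigma} and differentiating, we get
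$\alpha\DD\sigma(y)=\int_0^1N(y/\eta)\,e(\eta^{1/\alpha})\,\eta^{-2}d\eta$.
The bound on $N$ justifies Fubini's theorem, and we obtain
\begin{equation}\label{eqsign}
\int_0^1e(\eta^{1/\alpha})\cdot\NN w_\eps(\eta)\,\frac{d\eta}\eta\leq0 .
\end{equation}

\emph{Step 2: freezing the Hamiltonian at $t=0$.} Let $\Phi(v):=L(A,v)+B^Tp(0)\cdot v$. The functions $q-A$ and $p$ are fractional integrals of functions bounded by $CR$. Hence $|q(t)-A|+|p(t)-p(0)|\leq CRt^\alpha$, and \eqref{eqgrad} gives
\begin{equation*}
|e(\eta^{1/\alpha})-\nabla\Phi(h(\eta))|\leq CR\eta\qquad\text{for }0<\eta\leq1 .
\end{equation*}
Let $d_\eps:=\Vert w-w_\eps\Vert_\infty$, which tends to $0$ with $\eps$ by assumption. As $M$ is a bounded density, $|h-h_\eps|\leq Cd_\eps\min(1,\eps/\eta)$. With \eqref{eqNw}, this yields $\int_0^1|h-h_\eps|\,|\NN w_\eps|\,d\eta/\eta\leq CRd_\eps$. Since $\nabla\Phi$ is Lipschitz, \eqref{eqsign} becomes
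\begin{equation}\label{eqfrozen}
\int_0^1\nabla\Phi(h_\eps)\cdot\NN w_\eps\,\frac{d\eta}\eta\leq CRd_\eps+CR\int_0^1|\NN w_\eps|\,d\eta .
\end{equation}

\emph{Step 3: convexity.} Let $\psi:=\Phi(h_\eps)-\Phi(v^0)$. By \eqref{eqlevy} and the convexity of $\Phi$,
\begin{equation*}
\nabla\Phi(h_\eps(\eta))\cdot\NN w_\eps(\eta)\geq\int_0^\infty\big(\psi(\eta)-\psi(\eta r)\big)\,n(r)\,dr .
\end{equation*}
For fixed $R$ and $\eps$, the rapid decay of $M$ and $M'$ gives $|\psi(\eta)|+|\eta\psi'(\eta)|=O(\min(\eta,1))$. Therefore $\int_0^1|\psi(\eta)-\psi(\eta r)|\,d\eta/\eta=O(|\log r|)$, so that Fubini's theorem applies. Furthermore,
\begin{equation*}
\int_0^1\big(\psi(\eta)-\psi(\eta r)\big)\frac{d\eta}\eta=-\int_1^r\psi(\eta)\frac{d\eta}\eta=\Phi(v^0)\log r-\int_1^r\Phi(h_\eps(\eta))\frac{d\eta}\eta .
\end{equation*}
We insert this in \eqref{eqfrozen} and let $\eps\to0$. Since $\NN$ vanishes on constants, dominated convergence gives
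\begin{equation}\label{eqkey}
c_0\,\Phi(v^0)\leq\int_0^\infty n(r)\int_1^r\Phi(\MM v_R(\eta))\,\frac{d\eta}\eta\,dr+CR\int_0^1|\NN v_R|\,d\eta .
\end{equation}

\emph{Step 4: large $R$.} Suppose that the limit $v^0$ exists along a sequence $R\to\infty$. By Lemma \ref{lembang}, $\MM v_R/R$ and $\NN v_R/R$ tend to $0$ pointwise and boundedly on $]0,\infty[$. The same is then true on $]0,1]$ of $u_R/R$, $q/R$ and $L_x(q,u_R)/R$. As $\GG$ has an integrable kernel, we get $B^Tp(0)=o(R)$.

It follows that $\Phi(\MM v_R)/R^2\to0$ pointwise and boundedly. Since $|\log r|\,n(r)$ is integrable, the right side of \eqref{eqkey} is $o(R^2)$. But $|v^0|=R$, so strong convexity gives $\Phi(v^0)\geq\frac\nu2R^2-o(R^2)$. This contradicts $c_0>0$.
\end{proof}

Thus, for $\alpha\geq1/2$ and large $R$, chattering occurs in the example of Section \ref{sec32} for every horizon, and in the linear-quadratic example of Section \ref{sec31} outside a locally finite set of horizons. The condition $\alpha\geq1/2$ is used both in Step 1 and in Lemma \ref{lemlevy}.

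\appendix
\section{Technical proofs}\label{app}

\subsection{Proof of Lemma \ref{lemband}}\label{appband}

We use the following elementary facts. The first two come from $\cosh(r+is)=\cosh r\cos s+i\sinh r\sin s$.
\begin{itemize}
\item If $|\Im\varrho|\leq b<\pi/2$, then $|\arg\cosh\varrho|\leq b$ and $|\cosh\varrho|\geq\cos b\,\cosh\Re\varrho$.
\item If $\pi/2<|\Im\varrho|<\pi$, then $|\arg\cosh\varrho|\geq|\Im\varrho|$. For every $\varrho$, $|\cosh\varrho|\leq\cosh\Re\varrho$.
\item The function $(\sinh\varrho/\varrho)^{1/2}$ is even, holomorphic and without zero for $|\Im\varrho|<\pi$. On each narrower strip, its modulus is comparable to its value at $\Re\varrho$.
\item On $\R$, $\log W$ is Lipschitz and $W(\varrho)\leq Ce^{-\kappa|\varrho|/2}$.
\end{itemize}

(1) By Property \ref{propsector}(1), $U\FF v(X)=\phi(|X|)$, where $\phi$ is even and holomorphic for $|\Im\varrho|<\pi/2$, and $|\phi(\varrho)|\leq C_b\Vert v\Vert_\infty e^{-\kappa|\Re\varrho|/2}$ for $|\Im\varrho|\leq b$. Let $\varrho^2=(X_1+is)^2+X_2^2$, with $X$ and $s$ real. Then
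\begin{equation*}
2(\Im\varrho)^2=|\varrho^2|-\Re(\varrho^2)\leq2s^2,\qquad(\Re\varrho)^2\geq\Re(\varrho^2)=|X|^2-s^2 .
\end{equation*}
So $U\FF v$ extends holomorphically in $X_1$ to $|\Im X_1|<\pi/2$, and is bounded by $C_b\Vert v\Vert_\infty e^{-\kappa|\Re X|/2}$ for $|\Im X_1|\leq b$. By radial symmetry, we may take $\xi=(|\xi|,0)$. Moving the integration to $\Im X_1=-b$ gives the result.

(2) Fix $\pi/2<b_1<\min(b,\pi)$, and consider the entire function
\begin{equation*}
Q_\lambda(X):=\frac{e^{-X_1^2-X_2^2}}{4\pi^2}\int_{|\xi|\leq\lambda}e^{i\xi\cdot X}d\xi,\qquad|Q_\lambda(X)|\leq\lambda^2e^{\lambda|\Im X|+|\Im X|^2-|\Re X|^2}.
\end{equation*}
It is real and radial on $\R^2$. Convolution with $Q_\lambda$ is the Fourier multiplier $\chi_\lambda:=\one_{|\xi|\leq\lambda}*\frac1{4\pi}e^{-|\xi|^2/4}$. This Gaussian density has mass $e^{-r^2/4}$ outside the disc of radius $r$, which gives the stated bound on $\chi_\lambda$.

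The function $\phi(\varrho):=(Q_\lambda*Ug)(\varrho,0)$ is even and entire. Since $\log W$ is Lipschitz,
\begin{equation*}
|\phi(\varrho)|\leq C\lambda^2e^{b_1\lambda}\Vert g\Vert_\infty W(\Re\varrho)\qquad\text{for }|\Im\varrho|\leq b_1 .
\end{equation*}
An even holomorphic function on $|\Im\varrho|<\pi$ is a holomorphic function of $z=\cosh\varrho\in\C\setminus{]-\infty,-1]}$. Hence
\begin{equation*}
g_\lambda(z):=\sqrt{\frac{2\pi}\kappa}\;z^{\frac{\kappa+1}2}\Big(\frac{\sinh\varrho}\varrho\Big)^{-1/2}\phi(\varrho)
\end{equation*}
is holomorphic on $\C\setminus{]-\infty,0]}$. It is real on $[1,\infty[$, hence on $]0,\infty[$. If $|\arg z|\leq b_1$, then $|\Im\varrho|\leq b_1$, and therefore $|g_\lambda(z)|\leq C\lambda^2e^{b_1\lambda}\Vert g\Vert_\infty\leq C_be^{b\lambda}\Vert g\Vert_\infty$. Property \ref{propsector}(2) gives a control $v$ with the required bound and $\FF v(z^{-\kappa})=g_\lambda(z)$. This means that $U\FF v=Q_\lambda*Ug$. \qed

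\subsection{Expansion of the fractional optimal control}\label{appreg}

Let $Z:=t(1-t)\,d/dt$. For $\beta\geq0$, let $\cA^\beta$ be the space of smooth functions $g$ on $]0,1[$ such that $|Z^jg|\leq C_j(1-t)^\beta$ for every $j\geq0$. We have $\cA^\beta\cA^{\beta'}\subset\cA^{\beta+\beta'}$, and $\cA^0$ is stable under composition with smooth maps. Moreover, $(1-t)^\beta\in\cA^\beta$ and $(1-t^\beta)/(1-t)\in\cA^0$.

Weighted estimates of this type are classical for weakly singular integral equations \cite{peda}. We give a direct proof for our system. It uses the M\"obius covariance of $I^\alpha_\pm$ and the parameter trick of \cite{ange}.

\begin{lemma}\label{lemreg}
The functions $q^*$, $u^*$, $p^*$ are continuous on $[0,1]$, and there is $\alpha'\in{]\alpha,1[}$ such that
\begin{equation*}
u^*-u^*(1)+\frac{(1-t)^\alpha}{\Gamma(1+\alpha)}S^{-1}\zeta\in\cA^{\alpha'}.
\end{equation*}
\end{lemma}

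\begin{proof}
\emph{Continuity.} The equation $L_v(x,v)+B^Tw=0$ has a unique solution $v=\mathcal U(x,w)$, and $\mathcal U$ is smooth and globally Lipschitz. By \eqref{eqgrad}, the pair $z=(q^*,p^*)$ satisfies $u^*=\mathcal U(z)$ and
\begin{equation}\label{eqsystem}
q^*=A+I^\alpha_-\big(H_1(z)\big),\qquad p^*=I^\alpha_+\big(H_2(z)\big).
\end{equation}
Here $H_1(x,w):=f(x,\mathcal U(x,w))$ and $H_2(x,w):=L_x(x,\mathcal U(x,w))+F^Tw$ are smooth and Lipschitz. Starting from $z\in L^2$, finitely many applications of \eqref{eqsystem} give $z\in L^\infty$, and then $z\in\CC^0$.

\emph{Smoothness.} The flow of $Z$ is $\phi_s(t)=e^st/(1+(e^s-1)t)$. It satisfies $\phi_s(t)-\phi_s(y)=(t-y)(\phi_s'(t)\phi_s'(y))^{1/2}$. A change of variable then gives
\begin{equation}\label{eqmobius}
(I^\alpha_\pm g)\circ\phi_s=I_{\pm,s}(g\circ\phi_s),\qquad I_{\pm,s}\,g:=(\phi_s')^{\frac{\alpha-1}2}I^\alpha_\pm\big((\phi_s')^{\frac{\alpha+1}2}g\big).
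\end{equation}
So $z\circ\phi_s$ solves \eqref{eqsystem} with $I_{\pm,s}$ in place of $I^\alpha_\pm$. This equation is smooth with respect to $s\in\R$ and to the unknown in $\CC^0$. Its linearization in the unknown at $(0,z)$ is the identity minus a compact operator.

Let $(\bar q,\bar p)$ be in the kernel of this linearization, and let $\bar u:=D\mathcal U(z)(\bar q,\bar p)$. Then
\begin{equation*}
\bar q=I^\alpha_-(F\bar q+B\bar u),\qquad\bar p=I^\alpha_+(L_{xx}\bar q+L_{xv}\bar u+F^T\bar p),\qquad L_{vx}\bar q+L_{vv}\bar u+B^T\bar p=0 .
\end{equation*}
We pair the second equation with $F\bar q+B\bar u$ and use the other two. This gives $\int_0^1\nabla^2L(q^*,u^*)(\bar q,\bar u)^2dt=0$. Hence $\bar u=0$, and then $\bar q=\bar p=0$. The linearization is thus invertible. By the implicit function theorem, the continuous curve $s\mapsto z\circ\phi_s$ in $\CC^0$ is smooth near $s=0$. Its derivatives at $0$ are the functions $Z^jz$, so $z\in\cA^0$.

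\emph{Two mapping properties.} We claim that, for $0\leq\beta<1-\alpha$ and $g\in\cA^\beta$,
\begin{equation}\label{eqmap}
I^\alpha_+g\in\cA^{\alpha+\beta},\qquad I^\alpha_-g-I^\alpha_-g(1)\in\cA^{\alpha+\beta}.
\end{equation}
Differentiating \eqref{eqmobius} at $s=0$ gives
\begin{equation*}
ZI^\alpha_\pm g=\tfrac{\alpha-1}2(1-2t)I^\alpha_\pm g+I^\alpha_\pm\big(Zg+\tfrac{\alpha+1}2(1-2t)g\big).
\end{equation*}
By induction, $Z^jI^\alpha_\pm g$ is a finite sum of terms $P\,I^\alpha_\pm\tilde g$, with $P$ a polynomial and $\tilde g\in\cA^\beta$. The first claim follows at once. For the second one, the substitution $t-y=(1-t)r$ gives
\begin{equation*}
|I^\alpha_-\tilde g(1)-I^\alpha_-\tilde g(t)|\leq C(1-t)^{\alpha+\beta}\Big(1+\int_0^\infty\big(r^{\alpha-1}-(1+r)^{\alpha-1}\big)(1+r)^\beta dr\Big),
\end{equation*}
and the integral is finite because $\alpha+\beta<1$. Hence $Z^jI^\alpha_-g=c_j+O((1-t)^{\alpha+\beta})$ for some constants $c_j$. For $j\geq1$ we have $c_j=0$, since otherwise $Z^{j-1}I^\alpha_-g$ would be unbounded near $1$. This proves \eqref{eqmap}.

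\emph{Conclusion.} By \eqref{eqsystem} and \eqref{eqmap} with $\beta=0$, we have $z-z(1)\in\cA^\alpha$. Hence $H_i(z)-H_i(z(1))\in\cA^\alpha$ for $i=1,2$. Now take $\beta:=\frac12\min(\alpha,1-\alpha)$ and $\alpha':=\alpha+\beta$. A second application of \eqref{eqmap} gives
\begin{equation*}
q^*-q^*(1)\in\cA^{\alpha'},\qquad p^*-\frac{(1-t)^\alpha}{\Gamma(1+\alpha)}H_2(z(1))\in\cA^{\alpha'}.
\end{equation*}
Since $p^*(1)=0$, we have $B^TH_2(z(1))=\zeta$. Also, $\partial_w\mathcal U(z(1))=-S^{-1}B^T$. It remains to expand $u^*=\mathcal U(z)$ to first order at $z(1)$. The Taylor remainder belongs to $\cA^{2\alpha}\subset\cA^{\alpha'}$.
\end{proof}

\subsection{Proof of Lemma \ref{lemtail}}\label{apptail}

Let $\psi$ be smooth on $\R^2\setminus\{0\}$. Assume that its derivatives of every order $j\geq0$ are $O(|X|^{2\alpha'-j})$ near $0$ and decrease exponentially at infinity. Then $\psi$ belongs to the Sobolev space $H^{1+2\alpha}(\R^2)$. Indeed, in a smooth dyadic decomposition, the piece supported where $|X|\approx2^{-l}$, $l\geq0$, has $H^j$ norm $O(2^{l(j-1-2\alpha')})$ for $j=0$ and $j=3$. By interpolation, its $H^{1+2\alpha}$ norm is $O(2^{-2l(\alpha'-\alpha)})$, which is summable.

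For $t=(\cosh\varrho)^{-\kappa}$, we have
\begin{equation*}
\tanh\varrho\,\frac d{d\varrho}=-\kappa\,\frac{1-t^{2/\kappa}}{1-t}\,Z,
\end{equation*}
and $(1-t)/\varrho^2$ is a smooth even function of $\varrho$, equal to $\kappa/2$ at $0$. Hence the previous criterion applies to $Ug$ for every $g\in\cA^{\alpha'}$. It also applies to
\begin{equation*}
U\big((1-t)^\alpha\big)-\sqrt{\frac\kappa{2\pi}}\Big(\frac\kappa2\Big)^\alpha|X|^{2\alpha}\chi(X),
\end{equation*}
where $\chi\in\CC^\infty_c(\R^2)$ equals $1$ near $0$. Finally, $U$ maps constants to Schwartz functions. By Lemma \ref{lemreg}, we conclude that
\begin{equation*}
Uu^*+\sqrt{\frac\kappa{2\pi}}\Big(\frac\kappa2\Big)^\alpha\frac{S^{-1}\zeta}{\Gamma(1+\alpha)}\,|X|^{2\alpha}\chi\in H^{1+2\alpha}(\R^2).
\end{equation*}
Away from the origin, the Fourier transform of the distribution $|X|^{2\alpha}$ is $2^{1+2\alpha}\frac{\Gamma(1+\alpha)}{\Gamma(-\alpha)}|\xi|^{-2-2\alpha}$ (Riesz's formula). That of $|X|^{2\alpha}(1-\chi)$ decreases faster than any power, since all its derivatives of high order are integrable. As $\Gamma(-\alpha)<0$, we obtain the stated value of $a$. \qed

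\subsection{Proof of Lemma \ref{lemlevy}}\label{applevy}

Let $j(r):=((1-r)^{\kappa-1}-1)/r$ for $0<r<1$, and $j(r):=-1/r$ for $r>1$. We set
\begin{equation*}
n(r):=\frac\alpha{\Gamma(\kappa)}\,r^{1-\kappa}j'(r),\qquad r\neq1 .
\end{equation*}
Since $\kappa\leq1$, the power series of $j$ on $]0,1[$ has nonnegative coefficients, and so $n\geq0$. Moreover, $n$ is $O((1-r)^{\kappa-2})$ on $]0,1[$ and is a multiple of $r^{-1-\kappa}$ on $]1,\infty[$. Hence $|\log r|\,n(r)$ is integrable.

Analytic continuation of Euler's Beta integral gives
\begin{equation*}
\int_0^\infty r^{s-\kappa}j(r)\,dr=\frac{\Gamma(\kappa)\Gamma(s-\kappa)}{\Gamma(s)},\qquad\kappa-1<\Re s<\kappa .
\end{equation*}
Indeed, the part $r<1$ equals the right side minus $1/(s-\kappa)$, and the part $r>1$ equals $1/(s-\kappa)$. If $\kappa<1$, this integral vanishes at $s=0$.

Now let $0<\Re s<\kappa$, and integrate $(r^{1-\kappa}-r^{s+1-\kappa})j'(r)$ by parts on $]0,1[$ and on $]1,\infty[$. All boundary terms vanish (for $\kappa=1$, note that $j=0$ on $]0,1[$). The term $(1-\kappa)r^{-\kappa}j$ has zero integral, and we get
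\begin{equation}\label{eqPsi}
\int_0^\infty(1-r^s)\,n(r)\,dr=\Psi(s):=\alpha(s+1-\kappa)\frac{\Gamma(s-\kappa)}{\Gamma(s)}=\frac{\alpha s}{s-\kappa}\,\frac{\Gamma(s+2-\kappa)}{\Gamma(s+1)}.
\end{equation}
Dividing by $s$ and letting $s\to0^+$, we find $c_0=\alpha\Gamma(2-\kappa)/\kappa>0$.

In the same way, analytic continuation of \eqref{eqmellin} gives $\int_0^\infty(M(y)-M(0))y^zdy=\mu(z)$ for $-2<\Re z<-1$. For $0<\Re s<\kappa$, an integration by parts and the identity $\alpha(\kappa+1)=1$ then yield
\begin{equation}\label{eqNmellin}
\int_0^\infty y^sN(y)\,dy=(s+1-\kappa)\,\mu(s-\kappa-1)=(s+1-\kappa)\frac{\Gamma(s-\kappa)}{\Gamma(\alpha s)}=\Psi(s)\mu(s).
\end{equation}
Finally, consider
\begin{equation*}
\tilde N(y):=\int_0^\infty\big(M(y)-r^{-1}M(y/r)\big)\,n(r)\,dr .
\end{equation*}
In the space $L^1((1+y^{\kappa/2})dy)$, the norm of the bracket is $O(|\log r|)$ near $r=1$, and $O(1+r^{\kappa/2})$ everywhere. So the integral converges absolutely in this space. By \eqref{eqPsi} and \eqref{eqNmellin}, $N$ and $\tilde N$ have the same Mellin transform on the line $\Re s=\kappa/2$. Hence $N=\tilde N$ almost everywhere. Integrating against $w(\eta y)$ gives \eqref{eqlevy}. \qed

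\end{document}
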